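\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\n}[1]{\|#1\|}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\title{A Short Proof of the Sample Complexity Bound\\ for Two Timescale TDC}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Temporal difference learning with gradient correction (TDC) is a two timescale
algorithm for off-policy evaluation. Xu and Liang (2020) showed that linear TDC
with constant stepsizes and Markovian mini-batches reaches mean-square error
$\epsilon$ from $\mathcal{O}(\epsilon^{-1}\log(1/\epsilon))$ samples. Their
proof balances two mean-square recursions, each of which feeds the other. In
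this paper, we give a short, self-contained proof in which this feedback does
not arise. One algebraic identity, applied to both iterates, gives a Lyapunov
inequality on every sample path, and one variance estimate completes the
argument. We recover their theorem with its stated constants. The proof also
allows larger stepsizes, and makes the error floor and the minimum batch size
independent of the stepsizes.
\end{abstract}

\section{Introduction}

Two timescale stochastic approximation (SA) updates a slow iterate together with
a fast one, which estimates a quantity that the slow update needs
\citep{borkar}. A basic example in reinforcement learning is off-policy
evaluation with linear features. Temporal difference (TD) learning can diverge
on this problem \citep{baird}, and the TDC algorithm of \citet{sutton} restores
convergence by learning a correction on the fast timescale.

Under Markovian sampling, finite-time bounds for TDC were obtained by
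\citet{xzl}, \citet{gupta} and \citet{kaledin}. To reach accuracy $\epsilon$,
these bounds need stepsizes that either decay or depend on $\epsilon$.
\citet[Theorem~1]{xl} showed that mini-batches remove this need. With fixed
stepsizes, $T$ batches of size $M$ give an error that is exponentially small in
$T$, plus $\mathcal{O}(1/M)$.

The difficulty in their proof is a feedback loop. The tracking error of the fast
iterate perturbs the slow step, and the slow step moves the target of the fast
iterate. They first analyze the fast update with its target frozen, and then
bound the motion of the target in terms of both errors and the noise. This takes
three variance computations with the sample matrices, and the resulting
recursions are balanced under ten constraints on the parameters.
\begin{itemize}
\item \emph{The goal of this paper is to prove the same theorem, with no loss in
its hypotheses or constants, without estimating the length of the slow step.}
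\end{itemize}

\subsection{Our Contributions}

For linear TDC, we base the proof on the identity
\begin{equation}\label{eq:identity}
2\langle u,p\rangle=\n{p+Su}_{S^{-1}}^2-\n{u}_S^2-\n{p}_{S^{-1}}^2 ,
\end{equation}
where $S$ is positive definite and $\n{u}_S^2=u^\top Su$. Here $u$ is an error,
$p$ is the direction actually taken, and $-Su$ is the ideal direction. The
identity removes three parts of the original argument.
\begin{itemize}
\item For the slow iterate, the last term of \eqref{eq:identity} cancels the
cost of moving the target. The slow step is never bounded, and the error in the
slow iterate does not appear in the fast inequality.
\item The deviation $p+Su$ enters only through its square. Hence there are no
inner products between errors and noise to control, and no frozen-target step.
\item The resulting inequality is deterministic. The Markov chain is used once,
at the end, and the noise is never split into sample matrices.
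\end{itemize}
The outcome is Theorem~\ref{thm:linear}, which implies the theorem of Xu and
Liang (Corollary~\ref{cor:xl}). The proof cites no outside result.

For nonconvex objectives, the same steps give an $\mathcal{O}(\epsilon^{-2})$
bound for a general recursion (Theorem~\ref{thm:nonconvex}). This extension is
not needed for the main result. Section~\ref{sec:nonconvex} explains how it
relates to the two nonconvex theorems of \citet{xl}, which we do not claim as
printed.

\subsection{Related Work}

\textbf{Policy evaluation with \emph{linear} function approximation.}
The closest work is \citet{xl}. We keep their two error variables, whose use in
linear SA goes back at least to \citet{konda}, and their idea of controlling
Markovian noise through the mean-square error of a batch. Our
Lemma~\ref{lem:batch} is a version, for functions of transitions, of the
standard estimate that they quote from \citet{xwl}. \citet{czc} extended their
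theorem to several agents, again with an error floor and a minimum batch size
that grow with the ratio of the stepsizes. \citet{ma} analyzed a
variance-reduced TDC, and \citet{kwon} studied single-sample linear two
timescale SA with constant stepsizes. \citet{mitra} gave a simple analysis of
one timescale TD learning. We know of no earlier simplification of the proof of
\citet{xl}.

\textbf{Lyapunov arguments for \emph{nested} optimization.}
Keeping a negative squared step in a descent inequality, in order to pay for the
drift of an auxiliary estimate, is a known device. We take it from the analyses
of PAGE \citep{page} and ALSET \citep{alset}, where it is applied to objective
values. Identity \eqref{eq:identity}, which is polarization in the $S^{-1}$
inner product, makes it available for the Euclidean distance to the solution.
This matters here because passing through objective values would multiply the
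initial error by a condition number. \citet{shen} treat general strongly
monotone coupled sequences. They assume uniformly bounded noise variance and a
bias that vanishes with the stepsize, and neither is available in our setting.

\section{Markov Decision Process}

A behavior policy $\pi_b$ generates one trajectory $s_0,a_0,s_1,\dots$ of a
Markov decision process with kernel $\mathsf{P}$, discount factor
$\gamma\in(0,1)$ and rewards $|r(s,a,s')|\le r_{\max}$. The law of $s_0$ is
arbitrary. We write $o_j=(s_j,a_j,s_{j+1})$ for the $j$th transition and $\mu$
for the stationary distribution of the states. For a function $F$ of a
transition, $\bar F=\E_\mu F$ is its mean under $s\sim\mu$,
$a\sim\pi_b(\cdot|s)$, $s'\sim\mathsf{P}(\cdot|s,a)$.

The target policy $\pi$ has density
$\varrho=\pi(a|s)/\pi_b(a|s)\le\rho_{\max}$ with respect to $\pi_b$. Thus
$\E_\mu[\varrho\mid s]=1$ and $\rho_{\max}\ge1$. Unmarked norms are Euclidean or
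spectral, and $d_{TV}(P,P')=\sup_E|P(E)-P'(E)|$. The mixing assumption is that
of \citet{xl}.

\begin{assumption}[Geometric ergodicity]\label{ass:mix}
For some $\kappa>0$ and $\rho\in(0,1)$, the bound
$d_{TV}(\mathbb{P}(s_k\in\cdot\mid s_0=s),\mu)\le\kappa\rho^k$ holds for every
state $s$ and every $k\ge0$.
\end{assumption}

These constants enter only through
\[
\tau=1+\sum_{k\ge1}\kappa\rho^k=\frac{1+(\kappa-1)\rho}{1-\rho}.
\]

\section{Two Timescale TDC with Linear Function Approximation}

We recall the algorithm, state our bound, and compare it with the earlier one.

\subsection{Algorithm}

The value function of $\pi$ is approximated by $\phi(s)^\top\theta$, where
$\theta\in\R^d$ and $\n{\phi(s)}\le1$. For a transition $o=(s,a,s')$, put
$\phi=\phi(s)$, $\phi'=\phi(s')$ and
$\delta(\theta)=r(o)+(\gamma\phi'-\phi)^\top\theta$. The two TDC directions are
\[
g(\theta,w,o)=\varrho\,\big(\delta(\theta)\phi-\gamma\phi'\phi^\top w\big),
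\qquad
f(\theta,w,o)=\big(\varrho\,\delta(\theta)-\phi^\top w\big)\phi .
\]
Let $g_t$ and $f_t$ be the averages of $g(\theta_t,w_t,o_j)$ and
$f(\theta_t,w_t,o_j)$ over $tM\le j<(t+1)M$. Starting from fixed $\theta_0$ and
$w_0$, Algorithm~1 of \citet{xl} is the recursion
\begin{equation}\label{eq:alg}
\theta_{t+1}=\theta_t+\alpha g_t,\qquad w_{t+1}=w_t+\beta f_t ,
\end{equation}
with stepsizes $\alpha,\beta>0$ and no projection.

\subsection{Convergence Analysis}

Define
\[
\Sigma=\E_\mu[\phi\phi^\top],\qquad
A=\E_\mu[\varrho\,\phi(\gamma\phi'-\phi)^\top],\qquad
b=\E_\mu[\varrho\,r\phi],\qquad
H=A^\top\Sigma^{-1}A .
\]
As in \citet{xl}, whose matrix $C$ is $-\Sigma$, both $\Sigma$ and $A$ are
invertible. Their constants $\lambda_1$ and $\lambda_2$ are
$\lambda_1=\lambda_{\min}(H)>0$ and $\lambda_2=\lambda_{\min}(\Sigma)>0$. The
projected Bellman error is minimized at $\theta^*=-A^{-1}b$, and the target of
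the fast iterate is $w(\theta)=\Sigma^{-1}(A\theta+b)$. We write
\[
x_t=\theta_t-\theta^*,\qquad z_t=w_t-w(\theta_t),\qquad
R_\theta=\n{\theta^*},\qquad \sigma=r_{\max}+2R_\theta .
\]

\begin{theorem}\label{thm:linear}
Under Assumption~\ref{ass:mix}, run linear TDC with
\[
\beta\le1,\qquad
\alpha\le\frac{\sqrt{\lambda_1}\,\lambda_2\,\beta}{16},\qquad
M\ge\frac{12000\,\tau\rho_{\max}^2}{\lambda_1^2\lambda_2^2}.
\]
Then for every $T\ge0$,
\begin{equation}\label{eq:main}
\E\n{\theta_T-\theta^*}^2\le
\Big(1-\frac{\lambda_1\alpha}{2}\Big)^T
\Big(\n{x_0}^2+\frac{4\alpha}{\lambda_1\beta}\n{z_0}^2\Big)
+\frac{480\,\tau\rho_{\max}^2\sigma^2}{\lambda_1^2\lambda_2\,M}.
\end{equation}
\end{theorem}

The following corollary has exactly the conclusion of Theorem~1 of \citet{xl},
including the constant $A_1$ from their appendix. It assumes three of their ten
parameter constraints, so it contains their statement.

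\begin{corollary}[Xu and Liang]\label{cor:xl}
Under Assumption~\ref{ass:mix}, run linear TDC with
\[
\beta\le\frac{\lambda_2}{4},\qquad
\alpha\le\frac{\lambda_1\lambda_2\beta}{64\rho_{\max}^2},\qquad
M\ge128\Big(\rho_{\max}^2+\frac1{\lambda_2^2}\Big)\tau\,
\frac{8\beta+8\lambda_2\beta^2}{\lambda_1\lambda_2\alpha}.
\]
Put $\nu=\min\{\lambda_1\alpha,\lambda_2\beta\}$,
$\Delta_0=\n{x_0}^2+\n{z_0}^2$ and
\[
A_1=\frac{256\,\tau\,(4R_\theta^2\rho_{\max}^2+r_{\max}^2)}{\nu}
\Big(\frac{32\alpha^2}{\lambda_2^2\beta}+\frac{2\beta}{\lambda_2}+2\beta^2
+\frac{2\alpha}{\lambda_1}+3\alpha^2\Big).
\]
Then
\[
\E\n{\theta_T-\theta^*}^2\le\Big(1-\frac\nu8\Big)^T\Delta_0+\frac{A_1}{M}.
\]
The error is at most $\epsilon$ if also $M\ge2A_1/\epsilon$ and
$T\ge(8/\nu)\ln(2\Delta_0/\epsilon)$. For fixed stepsizes, these thresholds give
the sample complexity $TM=\Theta(\epsilon^{-1}\log(1/\epsilon))$.
\end{corollary}

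Theorem~\ref{thm:linear} is stronger in two respects. Its minimum batch size and
error floor do not involve the stepsizes, whereas those of
Corollary~\ref{cor:xl} grow like $\beta/\alpha$. It also allows
$\alpha=\sqrt{\lambda_1}\lambda_2/16$, whereas the full list of constraints in
\citet{xl} forces $\alpha\le\lambda_1\lambda_2^3/3072$.

We outline the argument here. Appendix~\ref{app:linear} gives the complete
proofs.

\begin{proof}[\textbf{Proof Sketch of Theorem~\ref{thm:linear}}]
Let $U_t=\n{x_t}^2+\frac{4\alpha}{\lambda_1\beta}\n{z_t}^2$.

\noindent\textbf{Step 1:} Apply \eqref{eq:identity} to $x_t$ with $S=H$ and to
$z_t$ with $S=\Sigma$. The terms in $\n{g_t}^2$ cancel. On every sample path,
$U_t$ therefore decreases by $\alpha Q_t$, for an explicit
$Q_t\ge\lambda_1U_t$, up to the squared sampling errors of the batch.

\noindent\textbf{Step 2:} The squared sampling errors have conditional mean
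$\mathcal{O}((\sigma^2+Q_t)/M)$. For $M$ above a constant they use up at most
half of the decrease, and leave a remainder of order $\alpha\sigma^2/M$.
\end{proof}

\section{Two Timescale Updates with a Nonconvex Objective}\label{sec:nonconvex}

\citet{xl} also state $\mathcal{O}(\epsilon^{-2})$ bounds for nonlinear TDC and
Greedy-GQ. We do not restate those two theorems, for the following reasons.

For nonlinear TDC with approximator $\hat v$, their Assumption~5 requires $g$ to
be globally Lipschitz in $w$. The quadratic part
$(\nabla\hat v^\top w)\nabla^2\hat v\,w$ of $g$ must then vanish. Taking
$w=\nabla\hat v$ shows that $\n{\nabla\hat v}$ is constant in $\theta$. Since
they also assume that $\hat v$ is bounded, following its gradient flow shows
that this constant is zero, contrary to their Assumption~4. For Greedy-GQ, their
formula for $\nabla J$ leaves out the derivative of the softmax policy; compare
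\citet{wzz}.

We instead consider recursion \eqref{eq:alg} with general directions $f$ and
$g$, and assume directly the structure on which those two analyses rest.

\begin{assumption}[Gradient structure]\label{ass:nc}
There are a function $J\ge0$ with $L_J$-Lipschitz gradient, an $L_w$-Lipschitz
map $w(\cdot)$, and symmetric matrices
$\lambda I\preceq\Sigma_\theta\preceq LI$ such that, for all $\theta,w,o$ and
with $z=w-w(\theta)$,
\[
\bar f=-\Sigma_\theta z,\qquad
\n{\bar g+\tfrac12\nabla J(\theta)}\le L_e\n{z},\qquad
\max\{\n{f}^2,\n{g}^2\}\le G_0+G_1Q .
\]
Here $Q=\frac14\n{\nabla J(\theta)}^2+2L_e^2\n{z}^2$, and all constants are
positive.
\end{assumption}

\begin{theorem}\label{thm:nonconvex}
Under Assumptions~\ref{ass:mix} and~\ref{ass:nc}, put
$m=24\tau(1+4L_e^2/\lambda^2)$. If $\beta\le1/L$,
$\alpha\le\min\{1/L_J,\ \lambda\beta/(4L_wL_e)\}$ and $M\ge2mG_1$, then for
every $T\ge1$,
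\[
\frac1T\sum_{t=0}^{T-1}\E\n{\nabla J(\theta_t)}^2\le
\frac{8(J(\theta_0)-\E J(\theta_T))}{\alpha T}
+\frac{32L_e^2\n{w_0-w(\theta_0)}^2}{\lambda\beta T}+\frac{8mG_0}{M}.
\]
In particular, $TM=\mathcal{O}(\epsilon^{-2})$ samples make the left side at
most $\epsilon$.
\end{theorem}

The proof, in Appendix~\ref{app:nonconvex}, repeats the two steps above with
$J(\theta_t)$ in place of $\n{x_t}^2$.

\section{Conclusion}

We have derived the sample complexity of mini-batch linear TDC from one pathwise
inequality and one variance estimate. The slow iterate's own descent pays for
the motion of the fast target, which removes the feedback between the two error
recursions and widens the range of admissible parameters. We have not optimized
the dependence on $\lambda_1$ and $\lambda_2$. It would be interesting to know
whether an equally short argument gives the sharp dependence.

\begin{thebibliography}{99}
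\small

\bibitem[Baird(1995)]{baird}
Baird, L. (1995). Residual algorithms: Reinforcement learning with function
approximation. \emph{ICML}.

\bibitem[Borkar(1997)]{borkar}
Borkar, V.~S. (1997). Stochastic approximation with two time scales.
\emph{Systems \& Control Letters}, 29(5):291--294.

\bibitem[Chen et~al.(2021a)]{alset}
Chen, T., Sun, Y., and Yin, W. (2021a). Tighter analysis of alternating
stochastic gradient method for stochastic nested problems. arXiv:2106.13781.

\bibitem[Chen et~al.(2021b)]{czc}
Chen, Z., Zhou, Y., and Chen, R. (2021b). Multi-agent off-policy TD learning:
Finite-time analysis with near-optimal sample complexity and communication
complexity. arXiv:2103.13147.

\bibitem[Gupta et~al.(2019)]{gupta}
Gupta, H., Srikant, R., and Ying, L. (2019). Finite-time performance bounds and
adaptive learning rate selection for two time-scale reinforcement learning.
\emph{NeurIPS}.

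\bibitem[Kaledin et~al.(2020)]{kaledin}
Kaledin, M., Moulines, E., Naumov, A., Tadic, V., and Wai, H.-T. (2020). Finite
time analysis of linear two-timescale stochastic approximation with Markovian
noise. arXiv:2002.01268.

\bibitem[Konda and Tsitsiklis(2004)]{konda}
Konda, V.~R. and Tsitsiklis, J.~N. (2004). Convergence rate of linear
two-time-scale stochastic approximation. \emph{Annals of Applied Probability},
14(2):796--819.

\bibitem[Kwon et~al.(2024)]{kwon}
Kwon, J., Dotson, L., Chen, Y., and Xie, Q. (2024). Two-timescale linear
stochastic approximation: Constant stepsizes go a long way. arXiv:2410.13067.

\bibitem[Li et~al.(2021)]{page}
Li, Z., Bao, H., Zhang, X., and Richt\'arik, P. (2021). PAGE: A simple and
optimal probabilistic gradient estimator for nonconvex optimization.
\emph{ICML}. arXiv:2008.10898.

\bibitem[Ma et~al.(2020)]{ma}
Ma, S., Zhou, Y., and Zou, S. (2020). Variance-reduced off-policy TDC learning:
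Non-asymptotic convergence analysis. arXiv:2010.13272.

\bibitem[Mitra(2025)]{mitra}
Mitra, A. (2025). A simple finite-time analysis of TD learning with linear
function approximation. \emph{IEEE Transactions on Automatic Control}.

\bibitem[Shen and Chen(2022)]{shen}
Shen, H. and Chen, T. (2022). A single-timescale analysis for stochastic
approximation with multiple coupled sequences. arXiv:2206.10414.

\bibitem[Sutton et~al.(2009)]{sutton}
Sutton, R.~S., Maei, H.~R., Precup, D., Bhatnagar, S., Silver, D.,
Szepesv\'ari, C., and Wiewiora, E. (2009). Fast gradient-descent methods for
temporal-difference learning with linear function approximation. \emph{ICML}.

\bibitem[Wang et~al.(2022)]{wzz}
Wang, Y., Zhou, Y., and Zou, S. (2022). Finite-time error bounds for Greedy-GQ.
arXiv:2209.02555.

\bibitem[Xu and Liang(2020)]{xl}
Xu, T. and Liang, Y. (2020). Sample complexity bounds for two timescale
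value-based reinforcement learning algorithms. arXiv:2011.05053.

\bibitem[Xu et~al.(2020)]{xwl}
Xu, T., Wang, Z., and Liang, Y. (2020). Improving sample complexity bounds for
(natural) actor-critic algorithms. \emph{NeurIPS}.

\bibitem[Xu et~al.(2019)]{xzl}
Xu, T., Zou, S., and Liang, Y. (2019). Two time-scale off-policy TD learning:
Non-asymptotic analysis over Markovian samples. \emph{NeurIPS}.
arXiv:1909.11907.

\end{thebibliography}

\newpage
\appendix
\noindent{\Large\textbf{Supplementary Materials}}

\section{Convergence Analysis of Two Timescale Linear TDC}\label{app:linear}

\subsection{Preliminaries}

The three lemmas concern one step, one batch, and the mean directions of TDC.

\begin{lemma}\label{lem:step}
Let $S$ be symmetric with $0\prec\lambda I\preceq S\preceq LI$. For all vectors
$u,p$ and all $h>0$,
\[
\n{u+hp}^2\le\n{u}^2-h\n{u}_S^2+\frac h\lambda\n{p+Su}^2
-h\Big(\frac1L-h\Big)\n{p}^2 .
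\]
\end{lemma}
\begin{proof}
Expand the left side, substitute \eqref{eq:identity}, and use
$L^{-1}I\preceq S^{-1}\preceq\lambda^{-1}I$.
\end{proof}

\begin{lemma}\label{lem:batch}
Under Assumption~\ref{ass:mix}, let $F$ be a vector-valued function of a
transition with $\n{F}\le G$. For every initial state,
\[
\E\Big\|\frac1M\sum_{j=0}^{M-1}F(o_j)-\bar F\Big\|^2\le\frac{12\,\tau G^2}{M}.
\]
\end{lemma}
\begin{proof}
Let $Y_j=F(o_j)-\bar F$, so that $\n{Y_j}\le2G$. Let $d_0=1$ and
$d_k=\kappa\rho^k$ for $k\ge1$, so that $\sum_kd_k=\tau$. For $i<j$, condition
on the trajectory up to $s_{i+1}$. This fixes $Y_i$ and leaves the law of $s_j$
within $d_{j-i-1}$ of $\mu$ in total variation. The conditional mean of $Y_j$
thus has norm at most $2Gd_{j-i-1}$, and
$\E\langle Y_i,Y_j\rangle\le4G^2d_{j-i-1}$. Summing over all pairs gives
$\E\n{\sum_jY_j}^2\le4G^2M(1+2\tau)\le12\,\tau G^2M$.
\end{proof}

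\begin{lemma}\label{lem:tdc}
Let $K=\Sigma^{-1}A$. Then $\Sigma\preceq I$, $H\preceq4I$ and
$\n{K}\le2/\sqrt{\lambda_2}$. Moreover, with $x=\theta-\theta^*$ and
$z=w-w(\theta)=w-Kx$,
\[
\bar f(\theta,w)=-\Sigma z,\qquad \n{\bar g(\theta,w)+Hx}\le\n{z}_\Sigma .
\]
\end{lemma}
\begin{proof}
The bound $\n{\phi}\le1$ gives $\Sigma\preceq I$. Let
$B=-\gamma\E_\mu[\varrho\,\phi'\phi^\top]$. Since $\E_\mu[\varrho\mid s]=1$, we
have $B=-A^\top-\Sigma$, and
$\E_\mu[\varrho\,|\phi^\top v|]=\E_\mu|\phi^\top v|\le\n{v}_\Sigma$ for every
$v$. Hence
\[
\n{Bv}\le\n{v}_\Sigma,\qquad \n{A^\top v}\le2\n{v}_\Sigma .
\]
The second inequality says that $\n{\Sigma^{-1/2}A}\le2$, which gives the bounds
on $H$ and $K$. Finally, $\bar f=Ax-\Sigma w=-\Sigma z$ and
$\bar g=Ax+B(Kx+z)=-Hx+Bz$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:linear}}

By Lemma~\ref{lem:tdc}, $\lambda_1\le4$ and $\lambda_2\le1$. Hence
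$\alpha\le\alpha/\beta\le\lambda_2/8\le1/8$. Define
\[
U_t=\n{x_t}^2+\frac{4\alpha}{\lambda_1\beta}\n{z_t}^2,\qquad
Q_t=\lambda_1\n{x_t}^2+\frac2{\lambda_1}\n{z_t}_\Sigma^2 .
\]
Then $Q_t\ge\lambda_1U_t$, because
$4\alpha/\beta\le\lambda_2/2\le2\lambda_2/\lambda_1$. Denote the sampling errors
by $\xi_t=g_t-\bar g(\theta_t,w_t)$ and $\zeta_t=f_t-\bar f(\theta_t,w_t)$.

\medskip
\noindent\textbf{Step 1: A pathwise inequality.}
We have $x_{t+1}=x_t+\alpha g_t$ and $z_{t+1}=z_t+\beta p_t$, where
$p_t=f_t-(\alpha/\beta)Kg_t$. By Lemma~\ref{lem:tdc},
\[
\n{g_t+Hx_t}\le\n{z_t}_\Sigma+\n{\xi_t},\qquad
\n{p_t+\Sigma z_t}\le\n{\zeta_t}+\frac{2\alpha}{\sqrt{\lambda_2}\,\beta}\n{g_t}.
\]
Apply Lemma~\ref{lem:step} with $(S,L,h)=(H,4,\alpha)$ and with
$(S,L,h)=(\Sigma,1,\beta)$. Using $(a+a')^2\le2a^2+2a'^2$, we obtain
\begin{align}
\n{x_{t+1}}^2&\le\n{x_t}^2-\alpha\lambda_1\n{x_t}^2
+\frac{2\alpha}{\lambda_1}\n{z_t}_\Sigma^2
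+\frac{2\alpha}{\lambda_1}\n{\xi_t}^2-\frac\alpha8\n{g_t}^2,\label{eq:slow}\\
\n{z_{t+1}}^2&\le\n{z_t}^2-\beta\n{z_t}_\Sigma^2
+\frac{2\beta}{\lambda_2}\n{\zeta_t}^2
+\frac{8\alpha^2}{\lambda_2^2\beta}\n{g_t}^2.\label{eq:fast}
\end{align}
Add $4\alpha/(\lambda_1\beta)$ times \eqref{eq:fast} to \eqref{eq:slow}. The
coefficient of $\n{g_t}^2$ becomes
$32\alpha^3/(\lambda_1\lambda_2^2\beta^2)-\alpha/8$, and the condition on
$\alpha$ says exactly that it is nonpositive. Therefore
\begin{equation}\label{eq:path}
U_{t+1}\le U_t-\alpha Q_t+\frac{2\alpha}{\lambda_1}\n{\xi_t}^2
+\frac{8\alpha}{\lambda_1\lambda_2}\n{\zeta_t}^2 .
\end{equation}

\medskip
\noindent\textbf{Step 2: Taking expectations.}
At $(\theta_t,w_t)$ and for every transition, both $\n{f}$ and $\n{g}$ are at
most $\rho_{\max}(|\delta(\theta_t)|+\n{w_t})$. Since
$|\delta(\theta_t)|\le\sigma+2\n{x_t}$ and $w_t=z_t+Kx_t$,
\[
|\delta(\theta_t)|+\n{w_t}
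\le\sigma+\frac{4\n{x_t}+\n{z_t}_\Sigma}{\sqrt{\lambda_2}}
\le\sigma+\sqrt{\frac{24\,Q_t}{\lambda_1\lambda_2}} .
\]
The last step is Cauchy--Schwarz, with
$16/\lambda_1+\lambda_1/2\le24/\lambda_1$.

Let $\E_t$ denote expectation given the trajectory up to $s_{tM}$, which
determines $(\theta_t,w_t)$. By the Markov property, Lemma~\ref{lem:batch}
applies under $\E_t$ to both $\xi_t$ and $\zeta_t$, with
$G^2=2\rho_{\max}^2(\sigma^2+24Q_t/(\lambda_1\lambda_2))$. Their coefficients in
\eqref{eq:path} sum to at most $10\alpha/(\lambda_1\lambda_2)$, so
\[
\E_tU_{t+1}\le U_t-\alpha Q_t
+\frac{240\,\alpha\tau\rho_{\max}^2}{\lambda_1\lambda_2M}
\Big(\sigma^2+\frac{24\,Q_t}{\lambda_1\lambda_2}\Big).
\]
Since $240\cdot24\le12000/2$, the condition on $M$ makes the positive term in
$Q_t$ at most $\alpha Q_t/2$. With $Q_t\ge\lambda_1U_t$, this gives
\[
\E U_{t+1}\le\Big(1-\frac{\lambda_1\alpha}2\Big)\E U_t
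+\frac{240\,\alpha\tau\rho_{\max}^2\sigma^2}{\lambda_1\lambda_2M}.
\]
Iterating, summing the geometric series and using $\n{x_T}^2\le U_T$ proves
\eqref{eq:main}.\qed

\subsection{Proof of Corollary~\ref{cor:xl}}

Recall that $\lambda_1\le4$ and $\lambda_2\le1\le\rho_{\max}$. The hypotheses
give $\beta\le1$, $\alpha\le\sqrt{\lambda_1}\lambda_2\beta/32$ and
$4\alpha/(\lambda_1\beta)\le1$. They also give
\[
q:=\frac{\beta}{\lambda_1\lambda_2\alpha}
\ge\frac{64\rho_{\max}^2}{\lambda_1^2\lambda_2^2},\qquad
M\ge1024\,\tau q\ge\frac{65536\,\tau\rho_{\max}^2}{\lambda_1^2\lambda_2^2}.
\]
So Theorem~\ref{thm:linear} applies, and the first term of \eqref{eq:main} is at
most $(1-\nu/8)^T\Delta_0$. In $A_1$, keep only the summand $2\beta/\lambda_2$,
and use $\nu\le\lambda_1\alpha$ and
$4R_\theta^2\rho_{\max}^2+r_{\max}^2\ge\sigma^2/2$. This yields
\[
A_1\ge256\,\tau\sigma^2q
\ge\frac{16384\,\tau\rho_{\max}^2\sigma^2}{\lambda_1^2\lambda_2^2},
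\]
so the second term of \eqref{eq:main} is at most $A_1/M$. The stated thresholds
for $T$ and $M$ make each term at most $\epsilon/2$.\qed

\section{Convergence Analysis for Nonconvex Objectives}\label{app:nonconvex}

\begin{proof}[Proof of Theorem~\ref{thm:nonconvex}]
Define $z_t,\xi_t,\zeta_t$ as before, and let $Q_t$ now be the quantity $Q$ of
Assumption~\ref{ass:nc} at $(\theta_t,w_t)$. Smoothness and $\alpha L_J\le1$
give $J(\theta_{t+1})\le J(\theta_t)+\alpha\langle\nabla J(\theta_t),g_t\rangle
+\frac\alpha2\n{g_t}^2$. Substituting \eqref{eq:identity} with $S=I$,
$u=\frac12\nabla J(\theta_t)$ and $p=g_t$, we obtain
\[
J(\theta_{t+1})\le J(\theta_t)-\frac\alpha4\n{\nabla J(\theta_t)}^2
+2\alpha L_e^2\n{z_t}^2+2\alpha\n{\xi_t}^2-\frac\alpha2\n{g_t}^2 .
\]
Next, $z_{t+1}=z_t+\beta p_t$ with
$\n{p_t+\Sigma_{\theta_t}z_t}\le\n{\zeta_t}+(\alpha L_w/\beta)\n{g_t}$, so
Lemma~\ref{lem:step} gives
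\[
\n{z_{t+1}}^2\le(1-\beta\lambda)\n{z_t}^2+\frac{2\beta}\lambda\n{\zeta_t}^2
+\frac{2\alpha^2L_w^2}{\lambda\beta}\n{g_t}^2 .
\]
Put $U_t=J(\theta_t)+\frac{4\alpha L_e^2}{\lambda\beta}\n{z_t}^2$ and add the
two inequalities with these weights. The coefficient of $\n{g_t}^2$ is
nonpositive because $\alpha\le\lambda\beta/(4L_wL_e)$. Hence
\[
U_{t+1}\le U_t-\alpha Q_t+2\alpha\n{\xi_t}^2
+\frac{8\alpha L_e^2}{\lambda^2}\n{\zeta_t}^2 .
\]
Lemma~\ref{lem:batch} and $M\ge2mG_1$ now give
\[
\E_tU_{t+1}\le U_t-\alpha Q_t+\frac{\alpha m(G_0+G_1Q_t)}M
\le U_t-\frac\alpha8\n{\nabla J(\theta_t)}^2+\frac{\alpha mG_0}M .
\]
Take expectations, sum over $t<T$, use $U_T\ge J(\theta_T)$, and divide by
$\alpha T/8$. Since $J\ge0$, choosing $T$ and $M$ of order $1/\epsilon$ gives
the last claim.
\end{proof}

\end{document}
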